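# Convergence of Bounded Iterates of a Nonmonotone SQP Method on Subanalytic Problems without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a modified SQP method with nonmonotone line search which solves one feasible convex quadratic program per iteration. Suppose that the problem functions are continuously differentiable and subanalytic, the iterates are bounded, and the Hessian approximations are bounded and uniformly positive definite. We prove that the whole sequence has finite length and converges, even if the penalty parameter tends to infinity. No constraint qualification, second order condition or Lipschitz gradient is needed. The limit satisfies the complementary approximate K–T condition or is an infeasible stationary point. For the basic version of the method, a feasible limit is a K–T point whenever the constraints satisfy a local error bound there, and convergence is superlinear under the classical assumptions, with no correction step. A second version converges at a polynomial rate in every case.

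**Key words:** Nonlinear optimization, SQP method, Nonmonotone line search, Constraint qualification, Łojasiewicz inequality, Global convergence, Superlinear convergence

## 1. Introduction

The problem studied in this paper is

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$ of class $C^1$. At a point $x_k$, an SQP method obtains a direction $d_k$ from

$$\min_d\ \nabla f(x_k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad g(x_k)+g'(x_k)d\le0, \tag{2}$$

or from a relaxation of (2), and then searches along $d_k$ on a penalty function.

Zhang and Zhang (2001) combined a relaxed subproblem with a nonmonotone line search. They assume bounded iterates, bounded and uniformly positive definite $H_k$, and the Mangasarian–Fromovitz constraint qualification (MFCQ) at every point of $R^n$. Their global theorem says that all cluster points are K–T points. To obtain convergence of the sequence and a superlinear rate, they add linear independence, strict complementarity, strong second order sufficiency and a Dennis–Moré condition.

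Two lines of research go beyond a global theorem of this kind. The first dispenses with the constraint qualification. Burke and Han (1989), Byrd et al. (2012) and Facchinei et al. (2021) obtain K–T points, Fritz John points or infeasible stationary points. Andreani et al. (2010) introduced the sharper complementary approximate K–T (CAKKT) condition and established it for an augmented Lagrangian method. These results concern cluster points, and they allow the sequence itself to diverge.

The second line proves convergence of the whole sequence from the Łojasiewicz inequality (Absil et al., 2005; Attouch et al., 2013). The closest work to ours is Bolte and Pauwels (2016). They prove convergence, with rates, of several SQP methods on semialgebraic and tame problems. They require MFCQ, Lipschitz gradients, and quadratic terms which are sufficiently large multiples of the identity. Wang and Petra (2023) treat a line search method for certain nonsmooth objectives, after the penalty parameter has become constant. Bolte et al. (2018) remove the qualification hypothesis by perturbing the constraints, which changes the problem.

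Without a constraint qualification the penalty parameter may be unbounded. There is then no fixed merit function, and the penalty functions need not satisfy a common Łojasiewicz inequality (Example 2). We know of no earlier theorem which gives convergence of the whole SQP sequence in this generality.

In this paper such a theorem is proved for a further modification of the method of Zhang and Zhang. We keep their assumptions on $x_k$ and $H_k$, drop MFCQ altogether, and suppose that the $C^1$ functions $f,g_j$ are subanalytic. This class contains all real analytic functions and all $C^1$ semialgebraic functions. The main result, Theorem 4.2, states that $\sum_k\|x_{k+1}-x_k\|<\infty$ and identifies the limit. Theorem 4.3 gives rates. Theorem 5.1 gives local convergence near an arbitrary local minimizer, when the maximal step is small and the initial penalty is large. The principal tool is a Łojasiewicz inequality for the Lagrangian which is uniform over all multiplier vectors. The global and superlinear conclusions of Zhang and Zhang also hold for the basic version of the new method under their own hypotheses, without subanalyticity (Theorem 4.1 and Corollary 5.1).

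Section 2 contains the definitions and three lemmas, and Section 3 describes the algorithm. Section 4 deals with global convergence and Section 5 with local behaviour. Examples and limitations are discussed in Section 6.

We use the following notation:

1. $\|\cdot\|$ is the Euclidean norm, and $B(x,\rho)$ is the closed ball;
2. $M=\{1,\dots,m\}$, and $g'(x)$ is the Jacobian of $g$;
3. $L(x,u)=f(x)+u^Tg(x)$;
4. $[\,\cdot\,]$ equals 1 if the enclosed statement is true and 0 otherwise;
5. $C$ is a positive constant whose value may change from line to line.

## 2. Definitions and Lemmas

Put $g_0=0$, let $F$ be the feasible set of (1), and define

$$\Phi(x)=\max\{g_j(x):j\in M\cup\{0\}\},\qquad P_\alpha(x)=f(x)+\alpha\Phi(x). \tag{3}$$

DEFINITION 2.1. A point $x\in F$ is a *CAKKT point* if there are $y_i\to x$ and $v_i\ge0$ with
$$\nabla_xL(y_i,v_i)\to0,\qquad \sum_{j\in M}v_{i,j}|g_j(y_i)|\to0.$$
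A point $x\notin F$ is an *infeasible stationary point* if $g'(x)^T\lambda=0$ for some $\lambda\ge0$ with $\|\lambda\|_1=1$ and $\lambda^Tg(x)=\Phi(x)$.

Every K–T point and every local minimizer is a CAKKT point, and a CAKKT point at which MFCQ holds is a K–T point (Andreani et al., 2010).

DEFINITION 2.2. *MFCQ* holds at $x\in R^n$ if some $p$ satisfies $\nabla g_j(x)^Tp<0$ for all $j\in M$ with $g_j(x)\ge0$. The *local error bound* holds at $x\in F$ if $\operatorname{dist}(y,F)\le C\Phi(y)$ for all $y$ near $x$.

At a feasible point, MFCQ implies the local error bound (Robinson, 1976).

A function is *subanalytic* if its graph is a subanalytic set. We call globally subanalytic sets and functions *definable*, and use the following facts (van den Dries, 1986; van den Dries and Miller, 1996).

**(D1)** Semialgebraic sets are definable, and so is the restriction of a continuous subanalytic function to a closed ball. A set described by a first order formula in definable sets is definable. In particular, derivatives and finite-valued partial infima or suprema of definable functions are definable. A definable subset of $R$ is a finite union of points and intervals.

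**(D2)** A definable family of nonempty sets has a definable selection.

**(D3)** A definable function $h:(0,r_0)\to R$ is given for small $r$ by a convergent Puiseux series. Hence either $h$ vanishes for small $r$, or there are $a\ne0$ and $q$ such that, as $r\downarrow0$,
$$h(r)=(a+o(1))r^q,\qquad rh'(r)=(q+o(1))h(r).$$
It also follows that a bounded definable curve satisfies $\|x'(r)\|\le Cr^{-\vartheta}$ for small $r$, with some $\vartheta\in[\frac12,1)$.

In the next two lemmas $X$ is a closed ball. Both proofs differentiate along a curve of nearly minimal slope, an idea taken from Kurdyka (1998). Note that the vector $u$ in the first lemma is not restricted to a bounded set.

LEMMA 2.1. *Let $h,h_1,\dots,h_N$ be subanalytic $C^1$ functions on $R^n$. There are $\theta\in[\frac12,1)$ and $\rho\in(0,1]$ such that*

$$\Big\|\nabla h(x)+\sum_ju_j\nabla h_j(x)\Big\|^2+\sum_j|u_jh_j(x)|\ \ge\ |h(x)|^{2\theta} \tag{4}$$

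*for all $u\in R^N$ and all $x\in X$ with $|h(x)|\le\rho$.*

*Proof.* Denote the left side by $E(x,u)$. By (D1), the sets $\{x\in X:|h(x)|=r\}$ are either empty for all small $r>0$ or nonempty for all small $r>0$. Only the second case needs proof. Let
$$\psi(r)=\inf\{E(x,u):x\in X,\ |h(x)|=r,\ u\in R^N\}.$$
By (D2) there is a definable curve $(x(r),u(r))$ with $x(r)\in X$, $|h(x(r))|=r$ and $E(r):=E(x(r),u(r))<\psi(r)+r^2$.

For small $r$, (D3) gives $\|x'(r)\|\le Cr^{-\vartheta}$ and $|(h_j\circ x)'(r)|\le C|h_j(x(r))|/r$. Therefore
$$1=|(h\circ x)'|\le\Big\|\nabla h+\sum_ju_j\nabla h_j\Big\|\,\|x'\|+\sum_j|u_j|\,|(h_j\circ x)'|\le Cr^{-\vartheta}\sqrt{E(r)}+C\frac{E(r)}r .$$
One of the last two terms is at least $\frac12$. Since $2\vartheta\ge1$, either possibility gives $E(r)\ge r^{2\vartheta}/C$. So for any $\theta\in(\vartheta,1)$ we have $\psi(r)\ge r^{2\vartheta}/C-r^2\ge r^{2\theta}$ when $r$ is small. □

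LEMMA 2.2. *Let the $g_j$ be subanalytic $C^1$ functions. There are $\theta_0\in[\frac12,1)$ and $\rho_0>0$ such that $\|g'(x)^T\lambda\|\ge\Phi(x)^{\theta_0}$ whenever $0<\Phi(x)\le\rho_0$ and*

$$x\in X,\qquad\lambda\ge0,\qquad\|\lambda\|_1\le1,\qquad\lambda^Tg(x)\ge\tfrac14\Phi(x). \tag{5}$$

*Proof.* As before, we may suppose that pairs satisfying (5) and $\Phi(x)=r$ exist for all small $r>0$. Let $\psi(r)$ be the infimum of $\|g'(x)^T\lambda\|$ over these pairs. Choose a definable curve $(x(r),\lambda(r))$ of such pairs on which this norm is less than $\psi(r)+r$.

Put $y_j(r)=g_j(x(r))$, so that $y_j(r)\le r$. The positive terms of $\sum_j\lambda_jy_j$ add up to at most $r$, and the whole sum is positive. Hence $\sum_j|\lambda_jy_j|\le2r$. If $y_j$ is not identically zero near 0 and has exponent $q_j$ in (D3), it follows that
$$r\lambda_jy_j'=\lambda_jy_j+(q_j-1)\lambda_jy_j+o(r).$$
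If $q_j>1$, the middle term is $o(r)$. If $q_j=1$, it is zero. If $q_j<1$, then $y_j\le r$ forces $y_j<0$ for small $r$, so it is nonnegative. Summing over $j$ and using (5), we get
$$\lambda(r)^Tg'(x(r))x'(r)\ge\tfrac14-o(1).$$
Since $\|x'(r)\|\le Cr^{-\vartheta}$, this gives $\psi(r)+r\ge r^\vartheta/C$. Any $\theta_0\in(\vartheta,1)$ has the required property. □

The last lemma adapts the usual length estimate (Absil et al., 2005; Attouch et al., 2013) to values which may jump upward and may lie on either side of the reference level. It needs no lower bound on the step-size.

LEMMA 2.3. *Let $K\ge1$, $\theta\in[\frac12,1)$ and $k<l$. Let $|a_i|\le K$ and $0\le c_i\le K$ for $k\le i\le l$. For $k\le i<l$, let $b_i,s_i\ge0$, $0\le J_i\le K$, and*
$$a_{i+1}\le a_i-b_i+J_i,\qquad c_{i+1}\le Kb_i.$$
*Suppose that for each such $i$, either $s_i\le KJ_i$, or there are $t\in(0,1]$ and $D\ge0$ with*

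$$s_i\le Kt\sqrt D,\qquad tD\le Kb_i,\qquad |a_i|\le K\big(D^{1/(2\theta)}+c_i+J_i\big). \tag{6}$$

*Then, with $C$ depending only on $K$ and $\theta$,*

$$\sum_{i=k}^{l-1}s_i\le C\Big(|a_k|^{1-\theta}+|a_l|^{1-\theta}+c_k^{1-\theta}+\sum_{i=k}^{l-1}J_i^{1-\theta}\Big). \tag{7}$$

*Proof.* Let $\varphi(v)=\operatorname{sign}(v)|v|^{1-\theta}$ and $G_i=\varphi(a_i)-\varphi(a_{i+1})+2J_i^{1-\theta}$. The function $\varphi$ is increasing, and $\varphi(v+J)-\varphi(v)\le2J^{1-\theta}$ for $J\ge0$. Hence $G_i$ is at least as large as each of the nonnegative numbers
$$\varphi(a_i)-\varphi(a_i-b_i),\qquad\varphi(a_{i+1}+b_i)-\varphi(a_{i+1}).$$
As $\varphi'(v)=(1-\theta)|v|^{-\theta}$, for $b_i>0$ we obtain

$$G_i\ge\frac{(1-\theta)\,b_i}{\big(\min\{|a_i|,|a_{i+1}|\}+b_i\big)^\theta}. \tag{8}$$

If $s_i\le KJ_i$, then $s_i\le CJ_i^{1-\theta}$. Otherwise $s_i>0$ and (6) holds, so $D,b_i>0$. Let $\zeta=\max\{D^{1/(2\theta)},b_i,c_i,J_i\}$. Then $|a_i|+b_i\le C\zeta$. Since $t\le1$ and $b_i\le3K$, we also have $s_i\le C\sqrt{b_i}\le Cb_i^{1-\theta}\le C\zeta^{1-\theta}$. There are four cases.

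- If $\zeta=D^{1/(2\theta)}$, then (8) and (6) give $G_i\ge b_i/(C\sqrt D)\ge s_i/C$.
- If $\zeta=b_i$, then (8) gives $G_i\ge\zeta^{1-\theta}/C\ge s_i/C$.
- If $\zeta=c_i$ and $i>k$, then $\zeta\le Kb_{i-1}$ and $|a_i|\le Cb_{i-1}$. So (8) gives $G_{i-1}\ge b_{i-1}^{1-\theta}/C\ge s_i/C$.
- Otherwise $s_i\le CJ_i^{1-\theta}$, or $i=k$ and $s_k\le Cc_k^{1-\theta}$.

Each $G_i$ is used at most twice, and the differences $\varphi(a_i)-\varphi(a_{i+1})$ telescope. This proves (7). □

## 3. Algorithm Model

Given $x\in R^n$, $\alpha\ge1$ and a symmetric positive definite $H$, put $w=1+\alpha\Phi(x)$. In place of (2) we use

$$Q(x,H,\alpha):\qquad\begin{array}{rl}\displaystyle\min_{d,z}&\nabla f(x)^Td+\frac w2\,d^THd+\alpha z\\ \text{s.t.}&g_j(x)+\nabla g_j(x)^Td\le z,\quad j\in M\cup\{0\}.\end{array}$$

This problem is feasible and has a unique solution $(d,z)$. Let $u\in R^m$ be any multiplier vector for the constraints $j\in M$. The optimality conditions give

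$$\nabla_xL(x,u)=-wHd,\quad u\ge0,\quad\|u\|_1\le\alpha,\quad u^T\big(g(x)+g'(x)d\big)=\alpha z. \tag{9}$$

The predicted decrease of $P_\alpha$ is $\Delta=-\nabla f(x)^Td+\alpha(\Phi(x)-z)$. For a closed ball $X$, let $\chi(t)$ be the largest change in norm, $\|\nabla h(y)-\nabla h(y')\|$, over $h\in\{f,g_1,\dots,g_m\}$ and $y,y'\in X$ with $\|y-y'\|\le t$. Then $\chi(t)\to0$ as $t\downarrow0$.

LEMMA 3.1. *We have*

$$\Delta=w\,d^THd+\big(\alpha\Phi(x)-u^Tg(x)\big), \tag{10}$$

*where both terms are nonnegative, and*

$$\sum_{j\in M}u_j|g_j(x)|\le\Delta+\alpha\Phi(x). \tag{11}$$

*If $t\in[0,1]$ and $x,\,x+td\in X$, then*

$$P_\alpha(x+td)\le P_\alpha(x)-t\Delta+2\alpha t\|d\|\,\chi(t\|d\|). \tag{12}$$

*Proof.* By (9), $-\nabla f(x)^Td=wd^THd+\alpha z-u^Tg(x)$ and $u^Tg(x)\le\alpha\Phi(x)$. This proves the first assertion. Since $|g_j|\le2\Phi-g_j$, the left side of (11) is at most $2\alpha\Phi(x)-u^Tg(x)$, and (11) follows from (10). Finally, $g_j(x)+t\nabla g_j(x)^Td\le(1-t)\Phi(x)+tz$ for all $j\in M\cup\{0\}$, so the mean value theorem gives (12). □

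The method is the following.

**Algorithm B:**

**Initial:** Choose $x_0\in R^n$, $\sigma>0$, $\alpha_0\ge\max\{1,1/\sigma\}$, $\mu,\gamma\in(0,1)$, $\eta\in[0,1)$, $\omega\in\{0,1\}$ and a symmetric positive definite $H_0$. Set $\varepsilon_0=1/\alpha_0$, $c_0=0$ and $k=0$.

**Step 1.** Solve $Q(x_k,H_k,\alpha_k)$ to obtain $d_k$, $u_k$ and $\Delta_k$. If $d_k=0$ and $\Phi(x_k)=0$, stop.

**Step 2.** If
$$\Delta_k<\tfrac12\alpha_k\Phi(x_k)+\omega/\alpha_k, \tag{13}$$
set $\alpha_{k+1}=2\alpha_k$ and reset $c_k=0$. Otherwise set $\alpha_{k+1}=\alpha_k$. Put $R_k=P_{\alpha_k}(x_k)+c_k$.

**Step 3.** If
$$\|d_k\|\le\varepsilon_k\quad\text{and}\quad P_{\alpha_k}(x_k+d_k)\le P_{\alpha_k}(x_k)+\varepsilon_k, \tag{14}$$
set $t_k=1$ and go to Step 5.

**Step 4.** Take as $t_k$ the first $t$ among $1,\gamma,\gamma^2,\dots$ for which
$$t\|d_k\|\le\sigma\quad\text{and}\quad P_{\alpha_k}(x_k+td_k)\le R_k-\mu t\Delta_k. \tag{15}$$

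**Step 5.** Set $x_{k+1}=x_k+t_kd_k$ and $c_{k+1}=\eta\max\{0,\,R_k-P_{\alpha_k}(x_{k+1})\}$. Set $\varepsilon_{k+1}=\varepsilon_k/2$ if (13) or (14) holds, and $\varepsilon_{k+1}=\varepsilon_k$ otherwise. Choose a symmetric positive definite $H_{k+1}$, increase $k$ by one and return to Step 1.

REMARK.

(1) By (9), the algorithm can stop only at a K–T point. Step 4 is reached only when $d_k\ne0$. Then $\Delta_k>0$, and the search is finite by (12).

(2) The basic version has $\omega=0$. The choice $\omega=1$ serves only to give a rate in terms of $k$ in the degenerate case of Theorem 4.3.

(3) Most ingredients are known. Subproblems with an elastic variable $z$ appear in Pantoja and Mayne (1991), and (13) is related to the steering rules of Byrd et al. (2012). The value $R_k$ is a constant-weight form of the reference value of Zhang and Hager (2004), which Qian et al. (2025) analyse under the Łojasiewicz inequality for a fixed objective. Step 3 follows the stabilization idea of Grippo et al. (1991).

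(4) The factor $w$ keeps the subproblem properly scaled when $\alpha_k\to\infty$ away from the feasible set. It tends to 1 when $\alpha_k\Phi(x_k)\to0$.

## 4. Global Convergence

In this section the algorithm is supposed not to stop, and the following hypotheses of Zhang and Zhang (2001) are in force.

**Assumption A:**

(1) $f$ and $g_j$, $j\in M$, are of class $C^1$;

(2) the sequence $\{x_k\}$ is bounded;

(3) all eigenvalues of all $H_k$ lie in an interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.

Let $X$ be a closed ball containing every $B(x_k,\sigma)$. Adding a constant to $f$ does not change the iterates, so we suppose $f\ge0$ on $X$. Unless stated otherwise, constants depend only on $f,g,X,\kappa_1,\kappa_2,\sigma,\mu,\gamma,\eta$. In particular they do not depend on $x_0$ or $\alpha_0$.

Let $\mathcal D$ and $\mathcal U$ be the sets of iterations at which (13) and (14) hold, respectively. The symbol $c_k$ always denotes the value after Step 2. Write
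$$w_k=1+\alpha_k\Phi(x_k),\qquad\lambda_k=u_k/\alpha_k,\qquad\delta_k=\Delta_k/\alpha_k,$$
$$s_k=\|x_{k+1}-x_k\|,\qquad b_k=(1-\eta)\max\{0,\,R_k-P_{\alpha_k}(x_{k+1})\}.$$
The rules of the algorithm give $\varepsilon_k\le1/\alpha_k$, $s_k\le\sigma$, $\sum_{k\in\mathcal U}\varepsilon_k\le2/\alpha_0$, and

$$P_{\alpha_k}(x_{k+1})+c_{k+1}\le R_k-b_k+\varepsilon_k[k\in\mathcal U], \tag{16}$$

$$c_{k+1}\le Cb_k\ \text{ for all }k,\qquad t_k\Delta_k\le Cb_k\ \text{ for }k\notin\mathcal U. \tag{17}$$

Since $f(x_{k+1})+c_{k+1}\ge0$ and $\alpha_{k+1}\ge\alpha_k$, (16) implies

$$\frac{R_{k+1}}{\alpha_{k+1}}\le\frac{R_k}{\alpha_k}-\frac{b_k}{\alpha_k}+\frac{\varepsilon_k}{\alpha_k}[k\in\mathcal U]. \tag{18}$$

LEMMA 4.1. *We have $\|d_k\|\le C$, $\delta_k\le C\|d_k\|$, and*

$$w_k\|d_k\|^2\le C\Delta_k,\qquad\|\nabla_xL(x_k,u_k)\|^2\le Cw_k\Delta_k, \tag{19}$$

$$0\le\Phi(x_k)-\lambda_k^Tg(x_k)\le\delta_k,\qquad\|g'(x_k)^T\lambda_k\|\le C\,\frac{1+\sqrt{w_k\Delta_k}}{\alpha_k}\le C\Big(\frac1{\alpha_k}+\sqrt{\delta_k}\Big). \tag{20}$$

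*For $k\notin\mathcal U$,*

$$t_k\ge1/C\qquad\text{or}\qquad\delta_k\le C\chi(Ct_k). \tag{21}$$

*Proof.* Comparing the solution of the subproblem with the feasible point $(0,\Phi(x_k))$ gives $\nabla f(x_k)^Td_k+\frac12w_k\kappa_1\|d_k\|^2\le w_k$. As $w_k\ge1$, this yields $\|d_k\|\le C$. The optimal $z$ is at least $\Phi(x_k)-C\|d_k\|$, so $\delta_k\le C\|d_k\|$. Relations (19) and (20) follow from (9), (10) and $w_k\le C\alpha_k$.

If $k\notin\mathcal U$ and $t_k<1$, then $t=t_k/\gamma$ violates (15). If $t\|d_k\|>\sigma$, then $t_k\ge1/C$. Otherwise (12) gives $(1-\mu)\delta_k\le2\|d_k\|\chi(t\|d_k\|)$. This proves (21). □

LEMMA 4.2. *We have $\sum_kb_k/\alpha_k<\infty$ and $\delta_k\to0$, and $\Phi(x_k)$ has a limit $\Phi_\infty$. If $\Phi_\infty>0$, then $\mathcal D$ contains all large $k$.*

*Proof.* By (18), the nonnegative sequence $R_k/\alpha_k$ converges and $\sum b_k/\alpha_k<\infty$. Along $\mathcal U$ we have $\delta_k\le C\varepsilon_k\to0$. Outside $\mathcal U$, (17) gives $t_k\delta_k\to0$, and then (21) gives $\delta_k\to0$.

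If $\alpha_k\to\infty$, then $(f(x_k)+c_k)/\alpha_k\to0$ by (17), so $\Phi(x_k)$ has the same limit as $R_k/\alpha_k$. If $\{\alpha_k\}$ is bounded, then (13) fails for large $k$, so $\Phi(x_k)\le2\delta_k\to0$. The last assertion follows from $\delta_k\to0$. □

We first describe the cluster points. This result is of a known type and needs no subanalyticity.

THEOREM 4.1. *Let Assumption A hold.*

*(1) If $\Phi_\infty>0$, every cluster point of $\{x_k\}$ is an infeasible stationary point.*

*(2) If $\{\alpha_k\}$ is bounded, then $d_k\to0$, $\{u_k\}$ is bounded, and every cluster point of $\{(x_k,u_k)\}$ is a K–T pair.*

*(3) If $\omega=0$, $\Phi_\infty=0$ and the local error bound holds at every cluster point, then $\{\alpha_k\}$ is bounded.*

*In particular, if $\omega=0$ and MFCQ holds at every cluster point, then $\{\alpha_k\}$ is bounded and all cluster points are K–T points.*

*Proof.* (1) Here $\alpha_k\to\infty$. Passing to the limit in (20) along a subsequence gives $\lambda\ge0$ with $\|\lambda\|_1\le1$, $g'(\bar x)^T\lambda=0$ and $\lambda^Tg(\bar x)=\Phi(\bar x)>0$. The last relation forces $\|\lambda\|_1=1$.

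(2) Here $\Delta_k\to0$ and $\Phi(x_k)\to0$. The assertions follow from (9), (11) and (19).

(3) Suppose that $\mathcal D$ is infinite, and take a subsequence of $\mathcal D$ along which $x_k$ converges. On it, (13) and (20) give $\lambda_k^Tg(x_k)>\frac12\Phi(x_k)>0$ and $g'(x_k)^T\lambda_k\to0$. The error bound provides $y_k\in F$ with $\|y_k-x_k\|=O(\Phi(x_k))$. Then
$$0\ge\lambda_k^Tg(y_k)=\lambda_k^Tg(x_k)+\lambda_k^Tg'(x_k)(y_k-x_k)+o(\Phi(x_k))\ge\big(\tfrac12-o(1)\big)\Phi(x_k),$$
a contradiction.

For the final assertion, note that MFCQ cannot hold at an infeasible stationary point. So $\Phi_\infty=0$ by (1), and (3) and (2) apply. □

For the rest of this section we add one hypothesis.

**Assumption S:** The functions $f$ and $g_j$, $j\in M$, are subanalytic.

The next lemma shows that, near the feasible set, the jumps of $R_k$ caused by doubling the penalty parameter are dominated by a geometric sequence. Let $\tau=1/\theta_0-1\in(0,1]$, where $\theta_0$ comes from Lemma 2.2.

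LEMMA 4.3. *There are constants $\rho_1,C_1>0$ with the following property. Put*
$$J_k=C_1\big(\varepsilon_k[k\in\mathcal U]+\alpha_k^{-\tau/2}[k\in\mathcal D]\big).$$
*If $\Phi(x_k)\le\rho_1$, then*

$$\alpha_k\Phi(x_k)+\Delta_k\le C\alpha_k^{-\tau}\qquad\text{when }k\in\mathcal D, \tag{22}$$

$$R_{k+1}\le R_k-b_k+J_k, \tag{23}$$

*and $s_k\le J_k$ when $k\in\mathcal U\cup\mathcal D$.*

*Proof.* Let $k\in\mathcal D$, and write $\alpha=\alpha_k$ and $\Phi=\Phi(x_k)$. If $\alpha\Phi\le4/\alpha$, then (22) follows from (13). Otherwise (13) gives $\Delta_k<\frac34\alpha\Phi<w_k$. By (20), the pair $(x_k,\lambda_k)$ then satisfies (5). Lemma 2.2 and (20) yield
$$\Phi^{\theta_0}\le\|g'(x_k)^T\lambda_k\|\le C\,\frac{1+w_k}\alpha\le\frac C\alpha+C\Phi .$$
If $\rho_1\le\rho_0$ is small enough, the last term is at most $\frac12\Phi^{\theta_0}$. Thus $\Phi\le C\alpha^{-1/\theta_0}$, which proves (22).

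By (19) and (22), $s_k\le\|d_k\|\le C\alpha^{-\tau/2}$. Since $c_k=0$, (16) gives
$$\alpha\Phi(x_{k+1})\le\alpha\Phi+f(x_k)-f(x_{k+1})+\varepsilon_k\le C\alpha^{-\tau/2}.$$

For every $k$,
$$R_{k+1}=P_{\alpha_k}(x_{k+1})+c_{k+1}+\alpha_k\Phi(x_{k+1})[k\in\mathcal D].$$
So (23) follows from (16) when $C_1$ is large. Finally, $s_k\le\varepsilon_k$ for $k\in\mathcal U$. □

The number $\varepsilon_i$ is halved at each $i\in\mathcal U$, and $\alpha_i$ is doubled at each $i\in\mathcal D$. Hence for every $p>0$

$$\sum_{i\ge k}J_i^p\le C_p\,\alpha_k^{-\tau p/2},\qquad\text{and}\qquad\sum_{i\ge k}J_i^p\le C_p\,\varepsilon_k^p\ \text{ if no }i\ge k\text{ lies in }\mathcal D. \tag{24}$$

LEMMA 4.4. *For each $r\in R$ there are $\theta\in[\frac12,1)$, $\rho\in(0,\rho_1]$ and $C$, which may depend on $r$, with the following properties. If $|R_i-r|\le\rho$, then*

$$|R_i-r|\le C\Big(\big(\Delta_i+\alpha_i\Phi(x_i)\big)^{1/(2\theta)}+c_i\Big). \tag{25}$$

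*If $|R_i-r|\le\rho$ and $\Phi(x_i)\le\rho$ for $k\le i\le l$, then*

$$\sum_{i=k}^{l-1}s_i\le C\Big(|R_k-r|^{1-\theta}+|R_l-r|^{1-\theta}+c_k^{1-\theta}+\sum_{i=k}^{l-1}J_i^{1-\theta}\Big). \tag{26}$$

*Proof.* Apply Lemma 2.1 with $h=f-r$ and $h_j=g_j$. Choose $\rho\le\rho_1$ so that (4) holds when $|h(x)|\le2\rho$.

Let $|R_i-r|\le\rho$. The three terms of $R_i=f(x_i)+\alpha_i\Phi(x_i)+c_i$ are nonnegative, so $w_i\le C$ and $c_i\le C$. In particular $\alpha_i\Phi(x_i)\le C(\alpha_i\Phi(x_i))^{1/(2\theta)}$. If $\alpha_i\Phi(x_i)+c_i\ge\rho$, this already gives (25). Otherwise $|f(x_i)-r|\le2\rho$, and (4), (19) and (11) give
$$|f(x_i)-r|^{2\theta}\le\|\nabla_xL(x_i,u_i)\|^2+\sum_ju_{i,j}|g_j(x_i)|\le C\big(\Delta_i+\alpha_i\Phi(x_i)\big).$$
Again (25) follows.

To prove (26), we use Lemma 2.3 with $a_i=R_i-r$. Its recursions are (23) and (17). For $i\in\mathcal U\cup\mathcal D$ we have $s_i\le J_i$. For every other $i$, the failure of (13) gives $\alpha_i\Phi(x_i)\le2\Delta_i$. So (19), (17) and (25) show that (6) holds with $t=t_i$ and $D=\Delta_i$. □

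We can now prove the main result.

THEOREM 4.2. *Let Assumptions A and S hold, with $\omega=0$ or $\omega=1$. Then*
$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,$$
*so $\{x_k\}$ converges to a point $x^*$. Exactly one of the following cases occurs.*

*(a) $\{\alpha_k\}$ is bounded, and $x^*$ is a K–T point.*

*(b) $\alpha_k\to\infty$, and $x^*$ is feasible and is a CAKKT point.*

*(c) $\alpha_k\to\infty$, and $x^*$ is an infeasible stationary point.*

*If $\omega=0$, $x^*$ is feasible and the local error bound holds at $x^*$, then (a) occurs.*

*Proof.* In this proof constants may depend on the run.

*Suppose first that $\Phi_\infty=0$.* By (23) and (24), the nonnegative sequence $R_k+\sum_{i\ge k}J_i$ is eventually nonincreasing. So $R_k$ has a finite limit $r$. For this $r$, (26) holds for all large $k$ and all $l>k$. Letting $l\to\infty$, we obtain

$$T_k:=\sum_{i\ge k}s_i\le C\Big(|R_k-r|^{1-\theta}+c_k^{1-\theta}+\sum_{i\ge k}J_i^{1-\theta}\Big)<\infty. \tag{27}$$

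If $\{\alpha_k\}$ is bounded, Theorem 4.1(2) gives (a). Otherwise $\mathcal D$ is infinite. Along $\mathcal D$, (22), (19) and (11) give $\nabla_xL(x_k,u_k)\to0$ and $\sum_ju_{k,j}|g_j(x_k)|\to0$. This is (b).

*Suppose now that $\Phi_\infty>0$.* By Lemma 4.2, for large $k$ we have
$$c_k=0,\qquad\alpha_k\ge2^k/C,\qquad w_k\ge\alpha_k/C.$$
For each $i\in M$, apply Lemma 2.1 to $h=g_i-\Phi_\infty$ and $h_j=g_j-g_i$, $j\in M\cup\{0\}$. Let $\theta$ be the largest of the resulting exponents.

Given a large $k$, choose $i$ with $g_i(x_k)=\Phi(x_k)$. Use the multipliers $\lambda_{k,j}$ for $j\in M$ and $1-\|\lambda_k\|_1$ for $j=0$. Then (4) and (20) give
$$|\Phi(x_k)-\Phi_\infty|^{2\theta}\le\|g'(x_k)^T\lambda_k\|^2+\Phi(x_k)-\lambda_k^Tg(x_k)\le C(\delta_k+\alpha_k^{-2}).$$
Hence $a_k=R_k/\alpha_k-\Phi_\infty$ tends to zero and satisfies

$$|a_k|\le C\big(\delta_k^{1/(2\theta)}+\alpha_k^{-1}\big). \tag{28}$$

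Apply Lemma 2.3 to these $a_k$, with $b_k/\alpha_k$ in place of $b_k$ and $1/\alpha_k$ in place of $J_k$. The recursion is (18). For $k\in\mathcal U$ we have $s_k\le\varepsilon_k\le1/\alpha_k$. For $k\notin\mathcal U$, (19), (17) and (28) give (6) with $t=t_k$ and $D=\delta_k$. Therefore, for large $k$,

$$T_k\le C\big(|a_k|^{1-\theta}+\alpha_k^{-(1-\theta)}\big)<\infty. \tag{29}$$

Theorem 4.1(1) now gives (c). The last assertion is Theorem 4.1(3). □

THEOREM 4.3. *Under Assumptions A and S there is $p>0$, depending on the run, such that:*

*(1) $\|x_k-x^*\|=O(k^{-p})$ in cases (a) and (c);*

*(2) $\|x_k-x^*\|=O(\alpha_k^{-p})$ in case (b);*

*(3) if $\omega=1$, then $\|x_k-x^*\|=O(k^{-p})$ in every case.*

*Proof.* Constants may again depend on the run. The sequence $T_k$ is nonincreasing, and $\|x_k-x^*\|\le T_k$.

The function $\chi$ is definable and bounded, so (D3) gives $\chi(t)\le Ct^\nu$ for some $\nu>0$. By (21), $t_k\ge\delta_k^{1/\nu}/C$ for $k\notin\mathcal U$. Put $N=1+1/\nu$. From (17), Lemma 4.2 and the bound $\delta_k\le C\varepsilon_k$ on $\mathcal U$, we get

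$$\sum_k\big(\delta_k^N+c_k/\alpha_k+\varepsilon_k[k\in\mathcal U]\big)<\infty. \tag{30}$$

(1) For each large $l$ there is $k\in[l/2,l]$ whose term in (30) is at most $C/l$. In case (c), (28) and (29) then give $T_l\le T_k\le Cl^{-p}$.

In case (a), $k\notin\mathcal D$, so (25) gives $|R_k-r|\le C(\delta_k^{1/(2\theta)}+c_k)$. If $k\in\mathcal U$, then $\varepsilon_k\le C/l$. If not, the failure of (14) gives $\varepsilon_k\le C\|d_k\|\le C\sqrt{\delta_k}$. In both situations (27) and the second part of (24) give $T_l\le T_k\le Cl^{-p}$.

(2) For large $k\in\mathcal D$ we have $c_k=0$, and (22) and (25) give $|R_k-r|\le C\alpha_k^{-\tau/2}$. So (27) and (24) give $T_k\le C\alpha_k^{-\tau(1-\theta)/2}$. For an arbitrary large $l$, let $k$ be the last element of $\mathcal D$ before $l$. Then $T_l\le T_k$ and $\alpha_l=2\alpha_k$, and the assertion follows.

(3) If $\omega=1$, every $i<k$ outside $\mathcal D$ has $\delta_i\ge\alpha_k^{-2}$. By (30) there are at most $C\alpha_k^{2N}$ such indices. At most $\log_2\alpha_k$ indices $i<k$ lie in $\mathcal D$. Thus $k\le C\alpha_k^{2N}$, and (3) follows from (1) and (2) after decreasing $p$. □

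Assumption A(2) can often be verified in advance.

COROLLARY 4.1. *Let Assumptions A(1), A(3) and S hold. If $f$ is bounded below and the sublevel sets of $\Phi$ are bounded, then from every starting point Algorithm B stops at a K–T point or converges as described in Theorems 4.2 and 4.3.*

*Proof.* After subtracting $\inf f$ from $f$, the derivation of (18) needs no boundedness. Summing (18) gives

$$\Phi(x_k)\le\Phi(x_0)+\frac{f(x_0)-\inf f+2/\alpha_0}{\alpha_0}, \tag{31}$$

so $\{x_k\}$ is bounded. □

## 5. Local and Superlinear Convergence

The constants in Lemmas 4.3 and 4.4 do not depend on $x_0$ or $\alpha_0$. Moreover, (23) uses the inclusion $B(x_k,\sigma)\subset X$ only for the iteration $k$ concerned, and (26) uses it only for the iterations $k,\dots,l-1$. This leads to a local theorem in which the minimizer need not be isolated and need not have a multiplier. For descent methods on a fixed function, results of this kind are given by Attouch et al. (2013).

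THEOREM 5.1. *Let Assumptions A(1), A(3) and S hold, and let $\bar x$ minimize $f$ on $F\cap B(\bar x,2\sigma)$. For each $\varrho\in(0,\sigma)$ there is $\beta>0$ with the following property. If*
$$\|x_0-\bar x\|+\alpha_0\Phi(x_0)+1/\alpha_0\le\beta,$$
*then all iterates lie in $B(\bar x,\varrho)$, and they stop at or converge to a local minimizer $x^*$ of (1) with $f(x^*)=f(\bar x)$.*

*Proof.* Take $X=B(\bar x,2\sigma)$, normalize $f\ge0$ on $X$, and let $r=f(\bar x)$. Below, $o(1)$ denotes a bound that tends to zero with $\beta$ and is independent of the run and of the indices.

By compactness, $\min_XP_\alpha\to r$ as $\alpha\to\infty$. So $R_i\ge r-o(1)$ whenever $x_i\in X$. Also $R_0\le r+o(1)$. By (24), $\sum J_i$ and $\sum J_i^{1-\theta}$ are $o(1)$.

Suppose that $x_0,\dots,x_{l-1}\in B(\bar x,\varrho)$. Then $B(x_i,\sigma)\subset X$ for $i<l$, and $x_l\in X$. For small $\beta$, induction on $i\le l$ with (23) gives
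$$R_i\le R_0+\sum_{j<i}J_j\le r+o(1),\qquad\Phi(x_i)\le R_i/\alpha_0=o(1).$$
Here the second estimate ensures that (23) is applicable at the next index. Now (26) with $k=0$ gives $\|x_l-\bar x\|=o(1)$. So for small $\beta$ we have $x_l\in B(\bar x,\varrho)$, and by induction this holds for every $l$.

By Theorem 4.2 the sequence has a last point or a limit $x^*$, and $\|x^*-\bar x\|=o(1)$. Since $\Phi(x^*)=o(1)$, Lemma 2.2 shows that $x^*$ is not an infeasible stationary point. Hence it is a CAKKT point in the interior of $X$. Insert the sequences of Definition 2.1 into (4), with $h=f-r$ and $h_j=g_j$. The left side tends to zero, so $f(x^*)=r$. Thus $x^*$ minimizes $f$ on $F\cap X$. □

We next show that the fast local convergence of SQP is preserved. The argument is of Dennis–Moré type (compare Fernández et al., 2010) and does not use Assumption S.

**Assumption B:**

(1) $\{\alpha_k\}$ is bounded, and $(x_k,u_k)\to(x^*,u^*)$;

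(2) $f$ and $g$ are of class $C^2$ near $x^*$;

(3) $\|(H_k-\nabla^2_{xx}L(x^*,u^*))d_k\|=o(\|d_k\|)$.

LEMMA 5.1. *Under Assumptions A and B, $\|d_{k+1}\|=o(\|d_k\|)$ as $k\to\infty$ through indices with $t_k=1$.*

*Proof.* For large $k$, $\alpha_k$ equals a constant $\alpha$. Also $d_k\to0$ and $w_k\to1$. Put $\ell_k=g(x_k)+g'(x_k)d_k$. By (9), $u_k$ maximizes $u^T\ell_k$ over $\{u\ge0:\|u\|_1\le\alpha\}$. Hence
$$(u_{k+1}-u_k)^T(\ell_{k+1}-\ell_k)\ge0.$$
If $t_k=1$, then (9) and Assumption B give
$$\nabla_xL(x_{k+1},u_k)=o(\|d_k\|),\qquad g(x_{k+1})-\ell_k=O(\|d_k\|^2).$$
Multiplying the first equation of (9) at $x_{k+1}$ by $d_{k+1}$, we find
$$\begin{aligned}\kappa_1\|d_{k+1}\|^2&\le-d_{k+1}^T\nabla_xL(x_{k+1},u_k)-(u_{k+1}-u_k)^T\big(\ell_{k+1}-g(x_{k+1})\big)\\&\le o(\|d_k\|)\,\|d_{k+1}\|+\|u_{k+1}-u_k\|\,O(\|d_k\|^2).\end{aligned}$$
The assertion follows because $u_{k+1}-u_k\to0$. □

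THEOREM 5.2. *Under Assumptions A and B, the test (14) holds for all large $k$. Thus $t_k=1$, Step 4 is no longer executed, and*
$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

*Proof.* If $\mathcal U$ were finite, $\varepsilon_k$ would eventually be constant, and $d_k\to0$ would imply (14) for large $k$. So $\mathcal U$ is infinite.

For large $k\in\mathcal U$, Lemma 5.1 gives $\|d_{k+1}\|=o(\varepsilon_k)=o(\varepsilon_{k+1})$. Since $P_\alpha$ is Lipschitz on $X$, it follows that $k+1\in\mathcal U$. Hence $\mathcal U$ contains all large $k$.

For large $k$ we have $d_k\ne0$, since otherwise $\Delta_k=0$ and the algorithm would stop or double $\alpha_k$. By Lemma 5.1,
$$\|x_{k+1}-x^*\|\le\sum_{i>k}\|d_i\|=o(\|d_k\|),$$
and consequently $\|x_k-x^*\|=(1+o(1))\|d_k\|$. □

COROLLARY 5.1. *Let $\omega=0$ and let Assumption A hold. Then Assumption B(1) holds in each of the following situations.*

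*(1) MFCQ holds at every cluster point. At one cluster point $x^*$, the active gradients are linearly independent and the second order sufficient condition holds.*

*(2) Assumption S holds, and the limit $x^*$ is a K–T point with exactly one multiplier.*

*In both situations, B(2) and B(3) imply the conclusions of Theorem 5.2.*

*Proof.* (1) By Theorem 4.1, $\{\alpha_k\}$ is bounded, $s_k\to0$, and all cluster points are K–T points. Linear independence and second order sufficiency make $x^*$ an isolated K–T point (Robinson, 1982). The cluster set of a bounded sequence with $s_k\to0$ is connected, so $x_k\to x^*$.

(2) If MFCQ failed at $x^*$, Gordan's theorem would give a nonzero $v\ge0$, supported on the active constraints, with $g'(x^*)^Tv=0$. Adding $v$ to the multiplier would give a second multiplier. So MFCQ holds, and $\{\alpha_k\}$ is bounded by Theorem 4.1.

In both situations the multiplier $u^*$ is unique, so $u_k\to u^*$ by Theorem 4.1(2). □

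## 6. Some Discussions and Examples

Theorem 4.1 and Corollary 5.1(1) give, for Algorithm B, the global and superlinear conclusions of Zhang and Zhang (2001) under their hypotheses. Their method solves a linear program and a quadratic program at each iteration, and a correction system finitely often. Algorithm B solves only the quadratic program. The following analytical examples illustrate what is gained by Theorem 4.2.

EXAMPLE 1.
$$\min\ x_1^2+x_2^2+2x_3^2\quad\text{s.t.}\quad(\|x\|^2-1)^2\le0.$$
The feasible set is the unit sphere, and the minimizers form its equator. There is no K–T point, while every feasible point is a Fritz John point. Thus theorems which assume MFCQ do not apply, and the Fritz John condition says nothing beyond feasibility.

At a CAKKT point, $\nabla f(x)$ is parallel to $x$. The only infeasible stationary point is the origin. By Corollary 4.1, every run satisfying A(3) converges to one point of the equator, to a pole, or to the origin. By (31), the origin is excluded when $\Phi(x_0)<1$ and $\alpha_0$ is large. For runs started near the equator as in Theorem 5.1, the limit lies on the equator.

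EXAMPLE 2.
$$\min\ x\quad\text{s.t.}\quad x^2\le0.$$
The function $P_\alpha$ has the critical value $-1/(4\alpha)$, which tends to the optimal value 0. So no Łojasiewicz inequality at the level 0 holds uniformly in $\alpha$. At $x=-1/(2\alpha)$ we have $\Delta=0$ and $P_\alpha(x)\ne0$, which shows that the term $\alpha_i\Phi(x_i)$ in (25) is necessary. The test (13) deals with this term. Either it is at most $2\Delta_i$, or the penalty parameter is doubled and (22) applies.

EXAMPLE 3. If an equality $h(x)=0$ is written as $h(x)\le0$, $-h(x)\le0$, then MFCQ fails at every feasible point. The same is true for complementarity constraints $x_1\ge0$, $x_2\ge0$, $x_1x_2\le0$. Under Assumptions A and S, Theorem 4.2 covers both kinds of problem.

The results have several limits. They are proved for Algorithm B, and we make no claim about the original algorithm of Zhang and Zhang when MFCQ fails. The exponent $p$ is not explicit. For $\omega=0$, the rate in case (b) is in terms of $\alpha_k$ only. For $\omega=1$ the penalty parameter is unbounded on every infinite run, so Theorem 5.2 does not apply to that version. Lemmas 2.1 and 2.2 use the power-law behaviour in (D3), and we do not know whether Theorem 4.2 extends to all o-minimal structures. No numerical experiments have been carried out.
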